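# The critical integrability of the drift for the quasi-EA

Claude

*Autonomous unpublished manuscript*

**Abstract** The Quasi-EA of Peluchetti, Roberts and Casella simulates a diffusion by accepting every proposal of the Exact Algorithm. We determine how singular the drift may be before this scheme stops converging. We consider $dX=\nabla A(X)\,dt+dB$ in $\mathbb R^d$ with an absolutely continuous initial law. We assume that Girsanov's formula holds, that the invariant measure is finite, and that $\nabla A\in L^q_{\rm loc}$ with $q\ge2$. If $q\ge 4d/(d+2)$, the scheme converges in total variation on path space. For $d\ge3$ and each smaller $q$, we construct a drift for which the distance tends to one. For $d\ge4$ and each smaller $q$, we construct a drift and an initial law for which even the terminal value fails to converge weakly. In dimension three, weak convergence holds for all $q\ge2$. The Euler scheme converges in total variation in all these cases.

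**Keywords** Simulation of SDEs · Singular drift · Total variation · Dirichlet forms

**Mathematics Subject Classification** 65C30 · 60J60 · 31C25

## 1 Introduction

This paper concerns the range of validity of the Quasi-EA, which Peluchetti, Roberts and Casella [12] obtained from the Exact Algorithm (EA) of [2,3] by omitting the rejection step. They study its convergence in total variation for scalar diffusions, through a myopic coupling. Their drift $\alpha$ is twice continuously differentiable, obeys growth conditions, and has $\alpha^2+\alpha'$ bounded below, as EA requires. They close by proposing convergence beyond the models covered by EA as a subject for further work.

The scheme uses the values of the potential and none of its derivatives. One might therefore expect it to converge for every locally square integrable drift to which Girsanov's formula applies. We show that this is so in dimensions one and two, and that from dimension three onwards there is a critical exponent.

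We work with the Stochastic Differential Equation (SDE)

$$dX_t=\alpha(X_t)\,dt+dB_t,\quad 0\le t\le T,\qquad X_0\sim\nu,\qquad \alpha=\nabla A. \tag{1}$$

Throughout, $A\in W^{1,2}_{\rm loc}(\mathbb R^d)$, $\rho=e^A$, and $\nu$ is absolutely continuous. Let $\mathbb W^\nu$ be Wiener measure with initial law $\nu$, and put

$$D=\exp\Big\{\int_0^T\alpha(\omega_s)\cdot d\omega_s-\frac12\int_0^T|\alpha(\omega_s)|^2ds\Big\}.$$

The following hypotheses will be used:

- (G) $\mathbb E_{\mathbb W^x}D=1$ for almost every $x$.
- (I1) $\rho\in L^2_{\rm loc}$, and $\int\rho(x)e^{-c|x|^2}dx<\infty$ for some $c$.
- (I2) $\rho\in L^2(\mathbb R^d)$.

Under (G), the law of the diffusion is $\mathbb Q^\nu=D\,\mathbb W^\nu$. Condition (I2) says that the invariant measure $\rho^2dx$ is finite, and it implies (I1). The second half of (I1) is needed to define the scheme. The first half is automatic for $d\le2$, by Trudinger's inequality [14].

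Section 2 recalls the scheme. Section 3 proves two convergence theorems, and Sect. 4 gives two counterexamples showing that they are sharp. Section 5 concludes.

The kernel of the Quasi-EA is also the square-root informed proposal of Zanella [15]. A weak diffusion limit for related jump processes with regular targets is proved in [8]. Nonlocal energies with the same product weight $\rho(x)\rho(y)$ are studied in [7], where the limiting weight is bounded and Lipschitz. For the Euler scheme, Jourdain and Menozzi [6] obtain rates for drifts in $L^q$ with $q>d$. Our counterexamples lie in the supercritical range $q<d$.

Several ideas are borrowed. The scaling in Theorem 3 is that of the crushed ice problem [13]. Theorem 4 is related to Zhikov's weights for which smooth functions are not dense [4,16], and to the effects of thin conducting fibres [11]. Its iteration, which pushes an error into ever thinner tubes, is modelled on convex integration [10]. The choice of cut-offs on good spheres in Lemma 3 follows Bella and Schäffner [1].

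Our main finding is the following classification. Put

$$q_d=\frac{4d}{d+2}.$$

The table lists exactly those $q\ge2$ for which the Quasi-EA converges for every $\nu$ and every $A$ satisfying (G), (I2) and $\alpha\in L^q_{\rm loc}$.

| Dimension | In total variation | Weakly on path space |
|---|---|---|
| $d\le2$ | all $q\ge2$ | all $q\ge2$ |
| $d=3$ | $q\ge12/5$ | all $q\ge2$ |
| $d\ge4$ | $q\ge q_d$ | $q\ge q_d$ |

In particular, $q=4$ suffices in every dimension.

## 2 The quasi-EA

Write $p_t$ for the $N(0,tI)$ density and $P_t$ for convolution with it. Put $\Delta=T/n$ and $t_i=i\Delta$. The Quasi-EA $Y$ starts from $\nu$, moves along the grid with the kernel

$$K(x,dy)=\frac{p_\Delta(y-x)\rho(y)}{P_\Delta\rho(x)}\,dy,$$

and joins successive values by independent Brownian bridges. Its law $\mathbb Y_n^\nu$ has the following density with respect to $\mathbb W^\nu$:

$$D_n=\prod_{i<n}\frac{\rho(\omega_{t_{i+1}})}{P_\Delta\rho(\omega_{t_i})}. \tag{2}$$

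We write $D^V$ and $D_n^V$ when $A$ is replaced by $V$. Unless another law is indicated, probabilities refer to $\mathbb W^\nu$. The total variation distance is

$$\|\mathbb Y_n^\nu-\mathbb Q^\nu\|=\mathbb E(D-D_n)^+. \tag{3}$$

It tends to zero if $(D-D_n)^+\to0$ in probability, and to one if $D_n\to0$ in probability.

All our laws are mixtures over $\nu$. When proving a limit for every $\nu$, we may therefore assume that $\nu$ has a bounded density with compact support. We also use two standard facts about stochastic exponentials. They converge in probability when their integrands converge in probability in $L^2[0,T]$. They coincide almost surely on the event where their integrands coincide at almost all times.

For a weight $\tau\ge0$ define

$$\mathcal E_\Delta^\tau(f)=\frac1{2\Delta}\iint(f(x)-f(y))^2\tau(x)\tau(y)p_\Delta(x-y)\,dx\,dy.$$

Under (I2), $K$ is reversible for $m_\Delta=\rho P_\Delta\rho\,dx$. This measure has mass at most $\|\rho\|_2^2$ and converges to $m=\rho^2dx$ in total variation. In $L^2(m_\Delta)$ we have

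$$0\le K\le I,\qquad \mathcal E_\Delta^\rho(f)=\Delta^{-1}\langle f,(I-K)f\rangle. \tag{4}$$

Positivity holds because $\langle f,Kf\rangle=\int f\rho\,P_\Delta(f\rho)\,dx$.

For comparison we record an elementary fact.

**Proposition 1** *Under (G), the Euler scheme with Brownian bridge interpolation converges to $\mathbb Q^\nu$ in total variation.*

*Proof* Its density is the stochastic exponential with integrand $\alpha(\omega_{t_i})$ on $[t_i,t_{i+1})$. For $f=\alpha1_{B_R}\in L^2$,

$$\mathbb E|f(\omega_s)-f(\omega_{t_i})|^2\le C\int f\cdot(f-P_{s-t_i}f)\,dx\to0$$

uniformly in $s\in[t_i,t_{i+1})$ and $i$. Since $R$ is arbitrary, the densities converge to $D$ in probability, and (3) applies. □

## 3 Two convergence results

We begin with two lemmas. Below, $H^1=W^{1,2}(\mathbb R^d)$, and $f_Q$ is the mean of $f$ over a set $Q$.

**Lemma 1** *Let $V$ be Lipschitz, and let $X^V$ be the diffusion with drift $\nabla V$ started from the measure $e^{2V}dx$. For bounded Lipschitz $u$,*

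$$\mathbb E\sup_{t\le T}u(X_t^V)^2\le C_T\int(u^2+|\nabla u|^2)e^{2V}dx.$$

*If $V=0$, the bound holds for all $u\in H^1$, with the supremum replaced by a maximum over finitely many times or by an essential supremum.*

*Proof* Let $u\in C_c^\infty$. The Lyons–Zheng decomposition [9] gives

$$2u(X^V_t)-2u(X^V_0)=M_t-\hat M_T+\hat M_{T-t}.$$

Here $M$ is a martingale for $X^V$ and $\hat M$ is a martingale for its time reversal. Both have second moment $T\int|\nabla u|^2e^{2V}$ at time $T$. Apply Doob's inequality. The other cases follow by approximation and Fatou's lemma. □

**Lemma 2** *If $V\in H^1\cap L^\infty$, then $D_n^V\to D^V$ in probability.*

*Proof* Apply Itô's formula to the positive martingale $P_{t_{i+1}-s}e^V(\omega_s)$ on $[t_i,t_{i+1})$. It shows that $D_n^V$ is the stochastic exponential with integrand $b_{t_{i+1}-s}(\omega_s)$, where

$$b_t=\frac{P_t(e^V\nabla V)}{P_te^V}.$$

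As $t\downarrow0$, the numerator converges in $L^2$. The denominator is bounded away from zero and converges almost everywhere. Hence $b_t\to\nabla V$ in $L^2$. Since $\omega_s$ has a uniformly bounded density, the integrands converge as required. □

**Theorem 1** *Assume (G), (I1) and $\alpha\in L^q_{\rm loc}$ with $q\ge\max(2,q_d)$. Then $\|\mathbb Y_n^\nu-\mathbb Q^\nu\|\to0$.*

*Proof* We may take $q=\max(2,q_d)$. Put $h=\sqrt\Delta$ and fix $\varepsilon>0$.

*Step 1: truncation.* Choose $R$ so that the path stays in $B_R$ with probability at least $1-\varepsilon$. Let $a=\chi A$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals one on $B_{R+1}$. Let $\bar a_h(x)$ be the mean of $|a|$ over $B(x,h)$, so that $\|\bar a_h\|_{H^1}\le\|a\|_{H^1}$.

By Lemma 1 there is $L\ge1$, independent of $n$, for which the following event $\Omega_n$ has probability at least $1-2\varepsilon$:

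- the path stays in $B_R$, and $|a(\omega_s)|\le L$ for almost all $s$;
- $|a(\omega_{t_i})|\le L$ and $\bar a_h(\omega_{t_i})\le L$ for all $i\le n$.

Define

$$V=(-3L)\vee(a\wedge3L),\qquad H=\{y\in B_{R+1}:A(y)>3L\},\qquad\Gamma_h=\{\bar a_h\le L\}.$$

On $\Omega_n$ we have $D^V=D$, and the numerators in (2) are the same for $V$ and $A$. Moreover,

$$\rho\le e^V+\rho1_H+\rho1_{B_{R+1}^c},\qquad P_\Delta e^V\ge e^{-3L}.$$

By (I1), $P_\Delta(\rho1_{B^c_{R+1}})=O(e^{-c'/\Delta})$ uniformly on $B_R$. Therefore, on $\Omega_n$,

$$D_n\ge D_n^V\exp\{-e^{3L}S_n-o(1)\},\qquad S_n=\sum_{i<n}\big(1_{\Gamma_h}P_\Delta(\rho1_H)\big)(\omega_{t_i}).$$

By Lemma 2 and (3), it suffices to show that $S_n\to0$ in probability. If $d=1$, then $a$ is bounded and we can choose $L$ so that $H$ is empty. Assume from now on that $d\ge2$.

*Step 2: a local estimate.* Let $w=(a-2L)^+$, and define the finite measure

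$$\mu=(|\nabla a|^q+\rho^2)1_{\{a>2L\}}\,dx.$$

Take $x\in\Gamma_h$, an integer $j\ge1$, and $Q=B(x,jh)$. The function $w$ vanishes on at least half of $B(x,h)$, and is at least one on $H$. Thus $|w-w_Q|\ge1/2$ either on $H\cap Q$ or on a subset of $Q$ of measure at least $|Q|/(2j^d)$. In both cases, for any $s\ge1$,

$$|H\cap Q|\le C_sj^d\int_Q|w-w_Q|^s. \tag{5}$$

Suppose $d\ge3$. Then $q<d$ and $d/(d-q)=(d+2)/(d-2)$. Use (5) with $s=dq/(d-q)$, the Sobolev–Poincaré inequality, and Cauchy–Schwarz:

$$\int_{H\cap Q}\rho\le\mu(Q)^{1/2}|H\cap Q|^{1/2}\le Cj^{d/2}\mu(Q)^{d/(d-2)}.$$

Suppose $d=2$. Then (5) with $s=4$ gives $|H\cap Q|\le Cj^2|Q|\mu(Q)^2$. Poincaré's inequality and the size of the zero set of $w$ give $w_Q\le Cj$. Trudinger's inequality gives $\int_Qe^{2|w-w_Q|}\le C|Q|$. Since $\rho=e^{2L+w}$ on $H$, Cauchy–Schwarz yields

$$\int_{H\cap Q}\rho\le Ce^{Cj}h^2\mu(Q).$$

Put $\theta=(d-2)/d$ if $d\ge3$, and $\theta=1$ if $d=2$. For $f\ge0$,

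$$P_\Delta f(x)\le Ch^{-d}\sum_{j\ge1}e^{-(j-1)^2/2}\int_{B(x,jh)}f.$$

Since $t\mapsto t^\theta$ is subadditive, we obtain in both cases

$$\big(P_\Delta(\rho1_H)(x)\big)^\theta\le Ch^{2-d}\sum_{j\ge1}e^{-cj^2}\mu(B(x,jh)),\qquad x\in\Gamma_h.$$

*Step 3: summation.* Use subadditivity again, together with $nh^2=T$ and Fubini's theorem:

$$\mathbb ES_n^\theta\le C\sum_{j\ge1}e^{-cj^2}\int h^{-d}\,|\Gamma_h\cap B(y,jh)|\,\mu(dy).$$

The integrand is at most $Cj^d$. For $\mu$-almost every $y$, the point $y$ is a Lebesgue point of $a$ and $a(y)>2L$. For such $y$ and fixed $j$, the set $\Gamma_h\cap B(y,jh)$ is empty once $h$ is small. Dominated convergence finishes the proof. □

*Remark 1* If $A$ is locally bounded above, $H$ can be made empty, so $q=2$ suffices in every dimension. If $d=1$, the proof also works for $\nu=\delta_x$, provided $\mathbb E_{\mathbb W^x}D=1$. Indeed, Lemma 1 is then unnecessary, and in Lemma 2 the density of $\omega_s$ is at most the integrable function $(2\pi s)^{-1/2}$.

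The second result needs an approximation lemma that is particular to low dimension. Put

$$O_L=\{x:|x|<L,\ |A(x)|<L\}.$$

Let $\mathcal A$ consist of the bounded functions in $H^1$ that vanish almost everywhere outside some $O_L$.

**Lemma 3** *Let $d=3$ and assume (I2). For every $f\in\mathcal A$ there are compactly supported Lipschitz functions $f^\ell$ such that, as $\ell\downarrow0$, $f^\ell\to f$ in $L^2(m)$ and $\nabla f^\ell\to\nabla f$ weakly in $L^2(m)$.*

*Proof* Let $f$ vanish outside $O_L$. Constants may depend on $f$, $A$ and $L$. For $z\in\ell\mathbb Z^3$, let $f_z$ be the mean of $f$ over $B(z,2\ell)$. Let $A_z$ be the mean of $A$ over $B(z,6\ell)$, and put

$$e_z=\ell^{-1}\int_{B(z,6\ell)}|\nabla A|^2.$$

Call $z$ *good* if $e_z\le1$ and $A_z\le L+1$. Write $z'\sim z$ if $|z-z'|\le4\ell$.

Choose radial functions $0\le\phi_z\le1$ that equal one on $B(z,\ell)$, vanish outside $B(z,2\ell)$, and satisfy $|\nabla\phi_z|\le2/\ell$. If $z$ is good, Poincaré's inequality shows that at least half of the radii $s\in(\ell,2\ell)$ satisfy

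$$\int_{\partial B(z,s)}\big(|\nabla A|^2+\ell^{-2}|A-A_z|^2\big)\le C.$$

Trudinger's inequality on these two-dimensional spheres gives $\int_{\partial B(z,s)}\rho^2\le C\ell^2$. We let $\phi_z$ decrease only at such radii. Then

$$\int|\nabla\phi_z|^2dm\le C\ell\qquad\text{for good }z. \tag{6}$$

Set $F_z=f_z$ if every $z'\sim z$ is good, and $F_z=0$ otherwise. Define

$$f^\ell=\sum_zF_z\phi_z\Big/\sum_z\phi_z.$$

The denominator is at least one. Hence

$$|\nabla f^\ell|\le\sum_zo_z|\nabla\phi_z|,\qquad o_z=\max_{z'\sim z}|F_z-F_{z'}|.$$

If $o_z\ne0$, then $z$ is good. By (6) and bounded overlap,

$$\int|\nabla f^\ell|^2(dm+dx)\le C\ell\sum_zo_z^2.$$

We claim that $|F_z-f_z|^2\le C\sum_{z'\sim z}e_{z'}$. This is clear if all $z'\sim z$ are good, or if some $e_{z'}>1$. Otherwise $A_{z'}>L+1$ for some $z'\sim z$. Then $|f|\le\|f\|_\infty|A-A_{z'}|$, and the claim follows from Poincaré's inequality.

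We also have $|f_z-f_{z'}|^2\le C\ell^{-1}\int_{B(z,6\ell)}|\nabla f|^2$ for $z'\sim z$. Only points $z$ in a fixed ball contribute. Consequently

$$\ell\sum_zo_z^2\le C,\qquad\ell^3\sum_z|F_z-f_z|^2\le C\ell^2.$$

Thus $f^\ell\to f$ boundedly and in $L^2(dx)$, hence in $L^2(m)$. The gradients are bounded in both spaces, and converge weakly to $\nabla f$ in $L^2(dx)$. Bounded functions supported in the sets $O_{L'}$ are dense in $L^2(m)$, so the weak convergence holds there too. □

**Theorem 2** *Let $d=3$ and assume (G) and (I2). Then $\mathbb Y_n^\nu\to\mathbb Q^\nu$ weakly on $C([0,T],\mathbb R^3)$.*

*Proof* Normalise $\|\rho\|_2=1$ and put $h=\sqrt\Delta$. By the Markov property, (G) extends to all time horizons. Let $S_t$ be the transition semigroup of $X$, and $R_\lambda$ its resolvent. Choose $\eta_L\in\mathcal A$ with $0\le\eta_L\le1$ and $\eta_L=1$ on $O_L$, for instance a spatial cut-off times $1\wedge(L+1-|A|)^+$.

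*Step 1: a limiting equation.* Fix $\lambda>0$ and a bounded $g$. Let

$$u_n=(\lambda+(I-K)/\Delta)^{-1}g.$$

Then $|u_n|\le\|g\|_\infty/\lambda$, and $\mathcal E^\rho_\Delta(u_n)$ is bounded. With $\gamma$ the standard Gaussian measure, the functions

$$U_n(x,z)=\frac{u_n(x+hz)-u_n(x)}h\sqrt{\rho(x)\rho(x+hz)}$$

are therefore bounded in $L^2(dx\otimes\gamma)$. Along a subsequence, $U_n\to U$ weakly in this space and $u_n\to u$ weak-* in $L^\infty$. Put $v=\rho^{-1}\int zU\,\gamma(dz)$, so that $v\in L^2(m)$.

Replace $u_n$ by $\varphi\in C_c^\infty$ in the definition of $U_n$. The resulting functions converge strongly to $\rho\,z\cdot\nabla\varphi$, since translations of $\rho$ are continuous in $L^2$. Passing to the limit in the equation for $u_n$ gives

$$\frac12\int v\cdot\nabla\varphi\,dm=\int(g-\lambda u)\varphi\,dm. \tag{7}$$

By mollification and Lemma 3, (7) holds for all $\varphi\in\mathcal A$.

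Next let $f\in\mathcal A$ vanish outside $O_L$. Consider the identity

$$\int\frac{u_n(x+hz)-u_n(x)}h f(x)\eta_L(x+hz)\,dx=\int u_n(x)\frac{f(x-hz)\eta_L(x)-f(x)\eta_L(x+hz)}h\,dx.$$

Multiply it by $z$ and integrate against $\gamma$. The quotient on the right tends to $-z\cdot\nabla f$ in $L^1(dx)$, and its norm is at most $C|z|$. On the left, $U_n$ is multiplied by

$$f(x)\eta_L(x+hz)\big/\sqrt{\rho(x)\rho(x+hz)}.$$

This factor is uniformly bounded, vanishes for $|x|\ge L$, and tends to $f/\rho$ in measure. Hence $\int vf\,dx=-\int u\nabla f\,dx$. Taking $f=\eta_L\varphi$ with $\varphi\in C_c^\infty$ shows that $u\eta_L\in H^1$, with gradient $v$ almost everywhere on $O_L$.

*Step 2: identification of $u$.* Take a quasi-continuous Borel version of $A$. Put $V=\eta_LA\in H^1\cap L^\infty$, and let $\tau_L$ be the exit time from $O_L$. We use three facts from [5], each for almost every starting point.

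- The Dirichlet form $\mathcal E^V(f)=\frac12\int|\nabla f|^2e^{2V}dx$ on $L^2(e^{2V}dx)$, with domain $H^1$, generates the Girsanov transform of Brownian motion with drift $\nabla V$ (Sect. 6.3).
- The function $A$ is almost surely continuous along Brownian paths (Sect. 4.2).
- Suppose $w\in H^1$ is orthogonal, for $\mathcal E^V+\lambda\langle\cdot,\cdot\rangle$, to every element of $H^1$ that vanishes outside $O_L$. Then its quasi-continuous version satisfies $w(x)=\mathbb E_x[e^{-\lambda\tau_L}w(X^V_{\tau_L})]$ (Sect. 4.3).

Let $R^V_\lambda$ be the resolvent of $X^V$. By Step 1 and truncation of test functions, the last fact applies to

$$w=u\eta_L-R_\lambda^V(g1_{B_L}).$$

This function is bounded by $2\|g\|_\infty/\lambda$. The processes $X^V$ and $X$ have the same law up to $\tau_L$. Therefore

$$|u(x)-R_\lambda g(x)|\le C\,\mathbb E_{\mathbb Q^x}e^{-\lambda\tau_L}\qquad\text{for almost every }x\in O_L,$$

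with $C$ independent of $L$. By (G) and the second fact, $\tau_L\to\infty$ almost surely. Thus $u=R_\lambda g$, and the whole sequence $u_n$ converges weak-*.

*Step 3: finite-dimensional laws.* The operators $R_\lambda$ inherit symmetry from the scheme. Since $X$ has continuous paths, $S_t$ is a strongly continuous self-adjoint semigroup on $L^2(m)$.

By Step 2, the spectral measures of $(I-K)/\Delta$ at $g$ have convergent Stieltjes transforms. Their total masses also converge. They therefore converge weakly to the spectral measure at $g$ of minus the generator of $S_t$. By (4) and polarisation, if $k_n\Delta\to t>0$ and $g,g'$ are bounded, then

$$\langle g',K^{k_n}g\rangle_{m_\Delta}\to\langle g',S_tg\rangle_m.$$

Using also $2k_n$ in place of $k_n$, we get $K^{k_n}g\to S_tg$ in $L^2(m)$. Recall that $K$ contracts $L^2(m_\Delta)$ and that $m_\Delta\to m$ in total variation. Iteration now gives convergence of the finite-dimensional laws along grid times, whenever $d\nu/dm$ is bounded. Such $\nu$ are dense in total variation.

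*Step 4: tightness.* It suffices to start from the normalised measure $m_\Delta$. By Cauchy–Schwarz, $Y_\Delta-Y_0$ then has density at most $Cp_\Delta$. Put $b(x)=\int(y-x)K(x,dy)$, and define

$$\xi_i=Y_{t_{i+1}}-Y_{t_i}-b(Y_{t_i}),\qquad\hat\xi_i=Y_{t_i}-Y_{t_{i+1}}-b(Y_{t_{i+1}}).$$

These are forward and backward martingale differences, and

$$2(Y_{t_k}-Y_0)=\sum_{i<k}\xi_i-\sum_{i<k}\hat\xi_i+b(Y_0)-b(Y_{t_k}).$$

Every individual term has fourth moment $O(\Delta^2)$. Burkholder's and Minkowski's inequalities give $\mathbb E|Y_{t_k}-Y_0|^4\le Ct_k^2$. After adding the bridges, $\mathbb E|Y_t-Y_s|^4\le C|t-s|^2$. Kolmogorov's criterion completes the proof. □

## 4 Two counterexamples

Both examples are built by raising the potential on sets that the diffusion rarely meets. The next lemma verifies (G) for such constructions.

**Lemma 4** *Let $A_0\le A_1\le\cdots$ be Lipschitz functions that converge in $W^{1,2}_{\rm loc}$ to a function $A$ satisfying (I2). Suppose that $A_k=A_{k-1}$ outside a closed set $F_k$. Suppose also that there are bounded Lipschitz functions $u_k$, with $u_k\ge1$ on $F_k$, such that*

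$$s=\sum_k\int(u_k^2+|\nabla u_k|^2)e^{2A_{k-1}}dx<\infty.$$

*Then $A$ satisfies (G). If $\nu\le\kappa e^{2A_0}dx$, the diffusion laws for $A$ and $A_0$ are within $C_T\kappa s$ in total variation.*

*Proof* The densities $D^{A_k}$ and $D^{A_{k-1}}$ agree on paths that avoid $F_k$. The distance between the two laws is thus at most the probability that the $A_{k-1}$-diffusion meets $F_k$. By Lemma 1, these probabilities sum to at most $C_T\kappa s$.

Hence $D^{A_k}$ is Cauchy in $L^1$. It also tends to $D$ in probability, so $\mathbb ED=1$ and the distance bound holds. Take $\nu\propto e^{2A_0}dx$ and recall that $\mathbb E_{\mathbb W^x}D\le1$. This gives (G). □

The first example uses small high peaks. The diffusion feels a peak only when it touches it, whereas the scheme feels it from distance $\sqrt\Delta$.

**Theorem 3** *Let $d\ge3$ and $2\le q<q_d$. There is a potential satisfying (G), (I2) and $\alpha\in L^q_{\rm loc}$ such that, for every absolutely continuous $\nu$,*

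$$\|\mathbb Y_n^\nu-\mathbb Q^\nu\|\to1.$$

*Proof* The inequality $q<q_d$ is equivalent to $(d-2)/(d-q)<(d+2)/d$. We can therefore choose $a>1$ and $\epsilon\in(0,2)$ with

$$a(d-q)>d-2+\epsilon,\qquad d(a-1)<2-\epsilon. \tag{8}$$

Put

$$h_k=2^{-k},\qquad r_k=h_k^a,\qquad\ell_k^d=h_k^{d-2+\epsilon},\qquad M_k=(h_k/r_k)^d.$$

We use only those $k$ for which $8h_k<\ell_k$. Let $Z_k$ be a translate of $\ell_k\mathbb Z^d$, to be chosen below, and let $\psi(x)=1\wedge(2-|x|)^+$. Define

$$\log(1+\sigma_k)=\log(1+M_k)\sum_{z\in Z_k}\psi\Big(\frac{\cdot-z}{r_k}\Big),\qquad\rho_k=\rho_0\Big(1+\sum_{j\le k}\sigma_j\Big),$$

where $\rho_0(x)=e^{-|x|}$. Let $\rho=\lim\rho_k$.

*Step 1: the hypotheses.* On any unit cube,

$$\int\sigma_k^2\le Ch_k^{2-\epsilon-d(a-1)},\qquad\int|\nabla\log(1+\sigma_k)|^q\le Ck^qh_k^{a(d-q)-(d-2+\epsilon)}.$$

Both bounds decay geometrically by (8). Hence $\|\rho\|_2\le C$, whatever the translations. Moreover,

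$$|\nabla\log\rho_k|\le1+\sum_j|\nabla\log(1+\sigma_j)|\in L^q_{\rm loc}.$$

By dominated convergence, $\log\rho_k\to A=\log\rho$ in $W^{1,q}_{\rm loc}$.

Let $F_k$ be the support of $\sigma_k$, and put $u_k=\sum_{z\in Z_k}\psi((\cdot-z)/(2r_k))$. Averaged over translations of $Z_k$, the integral $\int(u_k^2+|\nabla u_k|^2)\rho_{k-1}^2$ is at most $C\ell_k^{-d}r_k^{d-2}$. This bound is summable, by (8) and $q\ge2$. Choose the translations successively so that it holds. Lemma 4 then gives (G).

Apply Lemma 1 with $V=0$ to $u_k$ times a fixed spatial cut-off. The Borel–Cantelli lemma shows that Brownian motion almost surely meets only finitely many $F_k$ before time $T$.

*Step 2: the likelihood ratio.* Given $n$, choose $k$ with $h_k\le\sqrt\Delta<2h_k$. Let $E$ be the $h_k$-neighbourhood of $Z_k$, and put $N_n=\sum_{i<n}1_E(\omega_{t_i})$. Fix $J<k$. For $x\in E$, the identity $M_kr_k^d=h_k^d$ gives

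$$P_\Delta(\rho_0\sigma_k)(x)\ge c\rho_0(x).$$

On the other hand, $P_\Delta\rho_J\le C_J\rho_0$. Hence $P_\Delta\rho\ge(1+c_J)P_\Delta\rho_J$ on $E$, for some $c_J>0$. On paths that avoid every $F_j$ with $j>J$, (2) gives

$$D_n\le D_n^{\log\rho_J}(1+c_J)^{-N_n}.$$

The first factor has mean one, and the restriction on the path has probability tending to one as $J\to\infty$. By (3), it remains to prove that $N_n\to\infty$ in probability.

Consider first stationary Brownian motion on the torus $\mathbb R^d/\ell_k\mathbb Z^d$. The set $E$ has relative volume $\pi\asymp(h_k/\ell_k)^d=h_k^{2-\epsilon}$. Thus $\mathbb EN_n=n\pi\asymp h_k^{-\epsilon}\to\infty$. The Fourier coefficients of $1_E$ are at most $\pi$ in modulus. For $i\ge1$,

$$\operatorname{Cov}\big(1_E(\omega_0),1_E(\omega_{t_i})\big)\le\pi^2\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-c|j|^2t_i/\ell_k^2}\le C\pi\,i^{-d/2}.$$

Since $d\ge3$, we get $\operatorname{Var}N_n\le Cn\pi$, and Chebyshev's inequality applies. The conclusion transfers to any $\nu$ with bounded, compactly supported density. Indeed, its projection on the torus is at most a fixed multiple of the uniform law. □

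By the coupling inequality, every coupling of the scheme with this diffusion, myopic or not, fails with probability tending to one.

The second example joins peaks into a network that the scheme can use and the diffusion almost never enters. From now on $d\ge4$ and $2\le q<q_d$. Then $q<d-1$, and we can fix $\epsilon\in(0,1)$ with

$$(2-2\epsilon)(d-q)>d(q-2). \tag{9}$$

Constants $C$ now depend only on $d$, $q$ and $\epsilon$.

For an integrable function $\mu$, let $\mathcal R_\Delta(\mu;\tau)$ be the least constant $R$ such that

$$\Big|\int f\mu\,dx\Big|\le R\,\mathcal E_\Delta^\tau(f)^{1/2}\qquad\text{for all bounded }f.$$

Its square is an effective resistance. It is subadditive in $\mu$ and decreasing in $\tau$. If $\tau^2=\sum\tau_i^2$, then $\tau(x)\tau(y)\ge\sum\tau_i(x)\tau_i(y)$. By Cauchy–Schwarz,

$$\mathcal R_\Delta\Big(\sum\mu_i;\tau\Big)^2\le\sum\mathcal R_\Delta(\mu_i;\tau_i)^2. \tag{10}$$

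Let $\mathcal D_j$ be the family of dyadic cubes of side $2^{-j}$ in $\Lambda=[0,1)^d$, and write $\mu(Q)=\int_Q\mu$. We call $\mu$ *$j$-balanced* if it is bounded, vanishes outside $\Lambda$, and has $\mu(Q)=0$ for all $Q\in\mathcal D_j$.

Suppose that $Q$ is a dyadic cube of side $\ell$, or the union of two such cubes sharing a face. For $\Delta\le4\ell^2$,

$$\int_Q|f-f_Q|^2\le C\ell^2\,\mathcal E_\Delta^{1_Q}(f). \tag{11}$$

To see this, divide $Q$ into dyadic cubes of side $s\in[\sqrt\Delta/2,\sqrt\Delta]$. We have $p_\Delta(x-y)\ge cs^{-d}$ when $x$ and $y$ lie in equal or adjacent cubes. This controls the variance within each cube and the differences between adjacent means. The Poincaré inequality for a discrete box then gives (11).

A *bump* is a nonnegative Lipschitz function $\sigma$ supported in $[-1,2]^d$. Its *thickness* is

$$\vartheta(\sigma)=\|\nabla\log(1+\sigma)\|_q+\operatorname{cap}(\operatorname{supp}\sigma).$$

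Here $\operatorname{cap}F$ is the infimum of $\|u\|_{H^1}^2$ over compactly supported Lipschitz functions with $u\ge1$ on $F$. Thickness is subadditive under the operation $(\sum\sigma_i^2)^{1/2}$.

Suppose that $\tau$ takes constant values $M_i$ on $N$ disjoint cubes of side $r$ in $\Lambda$, and vanishes elsewhere. Take $C/r$-Lipschitz cut-offs $\psi_i$ that equal one on the $i$th cube and vanish outside its triple. The bump $\sigma=\max_i(1+M_i)^{\psi_i}-1$ satisfies

$$\sigma\ge\tau,\qquad\|\sigma\|_2^2\le3^d\|\tau\|_2^2,\qquad\vartheta(\sigma)\le C(Nr^{d-q})^{1/q}\log(1+\|\tau\|_\infty)+CNr^{d-2}. \tag{12}$$

For a fine level $J$ we now write $h=2^{-J}$. A *chain* is a sequence of distinct cubes of $\mathcal D_J$ in which consecutive cubes share a face. Its *beads* are the concentric cubes of a common side $r\le h$. For a dyadic cube $Q$ of side at least $h$, let $z(Q)\in\mathcal D_J$ be the cube at its lowest corner.

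**Lemma 5** *Let $\tau$ equal $M$ on the beads of a chain of $N$ cubes, and zero elsewhere. Let $U,U'$ be uniform probability densities on concentric subcubes of the first and last beads, of side at least $r/2$. For $h^2\le\Delta\le4h^2$,*

$$\mathcal R_\Delta(U-U';\tau)^2\le CNh^{d+2}M^{-2}r^{-2d}.$$

*If $r=h$, the bound holds for all $\Delta\le4h^2$.*

*Proof* Write $\int f(U-U')$ as a telescoping sum of differences of means over consecutive beads, with two end terms. If $h^2\le\Delta\le4h^2$, then $p_\Delta\ge ch^{-d}$ between equal or consecutive beads. By Jensen's inequality, the squares of the terms sum to at most

$$Ch^{d+2}M^{-2}r^{-2d}\,\mathcal E^\tau_\Delta(f).$$

If $r=h$, the same bound follows from (11) for all $\Delta\le4h^2$. Now apply Cauchy–Schwarz. □

The next lemma moves most of an imbalance along solid wires, which work at all small step sizes.

**Lemma 6** *Let $\mu$ be $j$-balanced, let $j'>j$, and let $\delta>0$. There are a bump $\sigma$ with $\vartheta(\sigma)\le\delta$ and a $j'$-balanced $\mu'$ with $\|\mu'\|_1\le2\|\mu\|_1$ such that, for all sufficiently small $\Delta$,*

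$$\|\sigma\|_2^2+\mathcal R_\Delta(\mu-\mu';\sigma)^2\le C2^{-j}\|\mu\|_1.$$

*Proof* Take $J>j'$, and let $U_z$ be the uniform density on $z\in\mathcal D_J$. For each $Q'\in\mathcal D_{j'}$ with $\mu(Q')\ne0$, let $Q\in\mathcal D_j$ contain it. Join $z(Q')$ to $z(Q)$ by a chain of at most $C2^{-j}/h$ cubes. Give it beads of side $h$ and a height $M$ with $M^2=|\mu(Q')|h^{1-d}$.

The squared $L^2$ norm of this weight is at most $C2^{-j}|\mu(Q')|$. By Lemma 5, so is its resistance for the imbalance $\mu(Q')(U_{z(Q')}-U_{z(Q)})$, whenever $\Delta\le4h^2$. Since $\mu$ is $j$-balanced, these imbalances sum to

$$\mu-\mu':=\sum_{Q'}\mu(Q')U_{z(Q')}.$$

The function $\mu'$ so defined has the required properties. Combine the weights by (10), and apply (12). The number of cubes is $O(1/h)$ and the logarithm of the height is $O(J)$. Since $q<d-1$, the thickness tends to zero as $J\to\infty$. □

The remaining imbalance can be carried by separated beads, at one chosen step size. This is where the exponent $q_d$ enters.

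**Lemma 7** *Let $\mu$ be $j$-balanced, let $\rho_0$ be continuous and positive, and let $\delta>0$. For every sufficiently large $J$ there is a bump $\sigma$ with $\vartheta(\sigma)\le\delta$ such that, for $h^2\le\Delta\le4h^2$,*

$$\|\sigma\|_2^2+\mathcal R_\Delta(\mu;\rho_0\vee\sigma)^2\le C2^{-\epsilon j}\|\mu\|_1.$$

*Proof* Assume $\mu\ne0$. Implied constants in $O(\cdot)$ may depend on $\mu$ and $\rho_0$.

*Step 1: concentrating the imbalance.* Put $i_0=\lceil2\log_2J\rceil$, and take $J$ so large that $j<i_0<J$. We define functions $\mu_i$, for $j\le i\le J$, that are constant on the cubes of $\mathcal D_i$.

For $i\le i_0$, let $\mu_i$ be the average of $\mu$ on each cube. In particular, $\mu_j=0$. For $i>i_0$, let each cube of $\mathcal D_{i-1}$ share its mass equally among the $2^{d-2}$ children that are lowest in the first two coordinates. Then

$$\|\mu_i\|_1\le\|\mu\|_1,\qquad\|\mu_i\|_2\le2^{(i-i_0)^+}\|\mu\|_2,\qquad\max_{z\in\mathcal D_J}|\mu_J(z)|\le\|\mu\|_\infty h^{d-2}.$$

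At most $CJ^42^{i(d-2)}$ cubes of $\mathcal D_i$ carry nonzero mass.

By (11), an $i$-balanced function $\lambda$ with $i\le J$ satisfies

$$\mathcal R_\Delta(\lambda;\rho_0)\le C2^{-i}\|\lambda\|_2\big/\inf_\Lambda\rho_0.$$

Apply this to $\mu-\mu_{i_0}$ and to each $\mu_i-\mu_{i-1}$ with $i>i_0$. We obtain

$$\mathcal R_\Delta(\mu-\mu_J;\rho_0)=O(J2^{-i_0})\to0. \tag{13}$$

*Step 2: a tree of beads.* Put $r_i=h\,2^{-i(2-2\epsilon)/d}$, so that $r_i/2\le r_{i+1}\le r_i$. Let $U_i(Q)$ be the uniform density on the cube of side $r_i$ concentric with $z(Q)$.

Take $j<i\le J$ and a cube $Q\in\mathcal D_i$ with $\mu_i(Q)\ne0$, and let $\hat Q$ be its parent. Join $z(Q)$ to $z(\hat Q)$ by a chain of at most $C2^{-i}/h$ cubes. Give it beads of side $r_i$ and the height $M_Q$ defined by

$$M_Q^2\,r_i^{2d}=|\mu_i(Q)|\,h^{d+1}2^{-i(1-\epsilon)}.$$

The squared $L^2$ norm of this weight is at most $C2^{-\epsilon i}|\mu_i(Q)|$. By Lemma 5, so is its resistance for the imbalance $\mu_i(Q)(U_{i+1}(Q)-U_i(\hat Q))$.

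Summed over $Q$ and $i$, these imbalances telescope to

$$\tilde\mu=\sum_{z\in\mathcal D_J}\mu_J(z)U_{J+1}(z).$$

At each level $i$, combine the weights by (10) and apply (12). Then combine the levels by (10). This gives a bump $\sigma$ with

$$\|\sigma\|_2^2+\mathcal R_\Delta(\tilde\mu;\sigma)^2\le C2^{-\epsilon j}\|\mu\|_1. \tag{14}$$

*Step 3: the leaves.* Let $z\in\mathcal D_J$ carry nonzero mass. We have $\sigma\ge M_z$ on the support of $U_{J+1}(z)$, while $\rho_0$ is bounded below on $z$. Keep only the pairs in $z\times\operatorname{supp}U_{J+1}(z)$ in the energy. Jensen's inequality and Cauchy–Schwarz give

$$\mathcal R_\Delta(\mu_J-\tilde\mu;\rho_0\vee\sigma)^2=O\Big(\sum_z\frac{\mu_J(z)^2h^2}{M_zr_J^d}\Big)=O\Big(h^{(2-d+\epsilon)/2}\sum_z|\mu_J(z)|^{3/2}\Big)=O(h^{\epsilon/2}).$$

Together with (13) and (14), this proves the stated bound for large $J$.

*Step 4: thickness.* Level $i$ has $N_i\le CJ^42^{i(d-3)}/h$ beads. Hence

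$$N_ir_i^{d-q}\le CJ^4h^{d-1-q}\,2^{i\{d-3-(2-2\epsilon)(d-q)/d\}}.$$

The right side is geometric in $i$, so it is largest at $i=0$ or $i=J$. Its values there are

$$CJ^4h^{d-1-q}\qquad\text{and}\qquad CJ^4h^{2-q+(2-2\epsilon)(d-q)/d}.$$

Both powers of $h$ are positive, by $q<d-1$ and (9). We also have $N_ir_i^{d-2}\le N_ir_i^{d-q}$. There are at most $J$ levels, and the logarithm of the largest height is $O(J)$. By (12), $\vartheta(\sigma)\to0$. □

**Theorem 4** *Let $d\ge4$ and $2\le q<q_d$. There are a potential satisfying (G), (I2) and $\alpha\in L^q_{\rm loc}$, an initial law $\nu$ that is uniform on a ball, and a continuous function $g:\mathbb R^d\to[0,1]$ such that*

$$\limsup_{n\to\infty}\big|\mathbb E_{\mathbb Y_n^\nu}g(\omega_T)-\mathbb E_{\mathbb Q^\nu}g(\omega_T)\big|\ge\frac14.$$

*Proof* Let $j_0$ be a large integer, to be fixed in terms of $d,q,\epsilon$ and $T$, and put $\beta=2^{-\epsilon j_0}$.

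*Step 1: two wells.* Inside one cube of $\mathcal D_{j_0}$, choose disjoint balls $B(x_1,2\eta)$ and $B(x_2,2\eta)$. Let $\nu_i$ be uniform on $B(x_i,\eta/2)$. Put

$$\rho_0(x)=c\exp\{-\lambda\min_i|x-x_i|\},\qquad\|\rho_0\|_2=1.$$

Within the $i$th ball, the radial drift of the corresponding diffusion at distance $r$ is $(d-1)/(2r)-\lambda$. Fix $\lambda$ so large that, started from $\nu_i$, this diffusion stays in $B(x_i,\eta)$ until time $T$ with probability at least $0.95$.

*Step 2: the iteration.* Let $\mu^{(0)}$ be the density of $\nu_1-\nu_2$. It is $j_0$-balanced and has $L^1$ norm two. Put $j_k=j_0+k\lceil3/\epsilon\rceil$. At stage $k\ge0$ we have a $j_k$-balanced function $\mu^{(k)}$ with $\|\mu^{(k)}\|_1\le2^{k+1}$. Thus

$$2^{-\epsilon j_k}\|\mu^{(k)}\|_1\le2\beta4^{-k}.$$

First apply Lemma 7 to $\mu^{(k)}$ and $\rho_0$, obtaining a bump $\sigma_k'$. Choose $n_k>k$ so that $\Delta_k=T/n_k$ lies in $[h^2,4h^2]$. Take $J$ so large that $\Delta_k$ is small enough for all the earlier applications of Lemma 6.

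Next apply Lemma 6 to $\mu^{(k)}$ with $j'=j_{k+1}$, obtaining $\sigma_k''$ and $\mu^{(k+1)}$. Set

$$\rho_{k+1}^2=\rho_k^2+(\sigma_k')^2+(\sigma_k'')^2,\qquad\rho=\lim_k\rho_k.$$

In both lemmas take the thickness to be at most $\delta2^{-k}/(1+\|\rho_k\|_\infty^2)$, where $\delta>0$ is small.

The $L^2$ bounds give $\|\rho\|_2^2\le1+C\beta$. The function $\rho_0$ is bounded below on $[-1,2]^d$. Hence $|\nabla\log\rho_k|$ is dominated by $\lambda$ plus a constant times

$$\sum_l\big(|\nabla\log(1+\sigma_l')|+|\nabla\log(1+\sigma_l'')|\big)\in L^q.$$

So $\log\rho_k\to A=\log\rho$ in $W^{1,q}_{\rm loc}$.

The capacity bounds allow us to apply Lemma 4 with $s\le C\delta$, and (G) follows. For small $\delta$, the laws $\mathbb Q^{\nu_i}$ are within $0.05$ of those in Step 1. Choose a continuous $g$ with values in $[0,1]$ that equals one on $B(x_1,\eta)$ and zero on $B(x_2,\eta)$. Then

$$\mathbb E_{\mathbb Q^{\nu_1}}g(\omega_T)-\mathbb E_{\mathbb Q^{\nu_2}}g(\omega_T)\ge0.8. \tag{15}$$

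*Step 3: the scheme forgets its well.* We have

$$\mu^{(0)}=\sum_{l<k}(\mu^{(l)}-\mu^{(l+1)})+\mu^{(k)}.$$

By subadditivity and monotonicity, Lemmas 6 and 7 give

$$\mathcal R_{\Delta_k}(\mu^{(0)};\rho)\le C\sum_{l\le k}(\beta4^{-l})^{1/2}\le C\sqrt\beta.$$

By (4) and the spectral theorem,

$$\mathcal E^\rho_\Delta(K^ng)\le\Delta^{-1}\max_{0\le s\le1}s^{2n}(1-s)\,\|g\|^2_{L^2(m_\Delta)}\le\frac{\|\rho\|_2^2}{2T}.$$

Therefore, for $n=n_k$,

$$\big|\mathbb E_{\mathbb Y_n^{\nu_1}}g(\omega_T)-\mathbb E_{\mathbb Y_n^{\nu_2}}g(\omega_T)\big|=\Big|\int(K^ng)\,\mu^{(0)}dx\Big|\le C\sqrt{\beta/T}.$$

The constant does not depend on $\rho_0$ or $j_0$. We can thus fix $j_0$ at the outset so that the right side is at most $1/4$. By (15), for each $k$ the error exceeds $1/4$ for at least one of $\nu_1$ and $\nu_2$. One of them does so infinitely often. □

## 5 Conclusion

Theorems 1–4 establish the table in Sect. 1. In dimensions one and two, Girsanov's formula and local square integrability of the drift give convergence in total variation whenever the scheme is defined. No lower bound on $\alpha^2+\alpha'$ is needed. For total variation convergence, this settles the extension beyond EA proposed in [12].

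In higher dimensions, under (G) and (I2), the extension stops exactly at $q=4d/(d+2)$. Among exponents $q\ge2$, dimension three is the only one in which weak and total variation convergence have different thresholds.

The comparison with the Euler scheme made in [12] favours the Quasi-EA for smooth drifts. For singular drifts it can be reversed. By Proposition 1, the Euler scheme converges in total variation in both of our counterexamples.

Our convergence theorems give no rate, and they do not assert that the myopic coupling succeeds. The failure in Theorem 4 is proved along a subsequence of step sizes. We have not identified the weak limit points of the scheme in that example.
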